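# Counting subspaces without clustering them: How many points are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of subspaces in a dataset is usually estimated by clustering the points and counting the clusters. We ask how many points are needed if only the number is wanted. For $L$ random subspaces of dimension $r$ in $\mathbb{R}^n$, the answer is $\min\{D^{-1/2},\,rL^{r/(r+1)}\}$, where $D$ is the Bhattacharyya distance between the distribution of all the angles and that of the between-cluster angles. The upper and lower bounds agree up to constants independent of $n$, $r$ and $L$. In fixed dimensions the answer is of order $L^{\kappa}$ with $\kappa=\min\{\frac{n-1}{2(n-r)},\frac{r}{r+1}\}<1$. Thus the subspaces can be counted when almost none of them has been sampled. The optimal order is attained by the angle distribution when $n\ge 2r+1$, and by linear dependencies otherwise. In fixed dimensions it is also attained by a parameter free method which is not told $r$.

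## I. Introduction

*Subspace clustering* asks for a partition of data lying on several unknown linear subspaces, with one group for each subspace [2]. Its best known algorithms build a graph on the points and apply spectral clustering to it [3], [5], [6]. A standard setting for their analysis is the fully random model, in which both the subspaces and the points are drawn uniformly [4].

These algorithms need the number $L$ of subspaces, which is commonly read from the spectrum of the graph Laplacian [5], [6]. Heckel and Bölcskei [5] obtain the right number by proving that the components of the graph are the true clusters. This requires many points from every subspace.

Menon, Gokularam and Kalyani [1] proposed a different route, based on the laws of random angles [7]. They merge small clusters according to the Bhattacharyya distance between within-cluster and between-cluster angles, and report the number of clusters left when the merging stops. Their analysis assumes a pure initial clustering and pairwise independent Gaussian angles.

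Pairwise statistics have also been used without any clustering. Murtagh [9] reads the number of well separated Gaussian clusters from the peaks of a distance histogram. The closest sharp result that we know is due to Jiang and Pham [8]. They show that a *single* random $r$-dimensional subspace of $\mathbb{R}^n$ becomes distinguishable from the whole sphere when the number of points has order $n/(n-r)$. Their test uses the Kolmogorov distance between angle distributions.

### A. Motivation

A method which counts the clusters found among $N$ points cannot return more than $N$, so it needs $N$ to be of order $L$ at least. However, the two angle distributions of [1] carry information about $L$ before any cluster is formed. The distribution of all the angles is their mixture, and the mixing weight is $1/L$. This suggests the following question.

*How many points are needed to learn the number of subspaces, and do the angles achieve that number?*

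Related models point in both directions. Counting planted communities can be as hard as finding them for low degree tests [10], whereas a population size can sometimes be estimated when record linkage fails [11].

Two candidate answers can be guessed from earlier work. The first treats the $\binom N2$ angles as independent. This gives a sparse mixture problem, which is governed by the Hellinger distance [14], [15]. The second waits for $r+1$ points from one subspace, which are recognized by their linear dependence, as in [13]. This is a multiple birthday problem [12]. Neither guess gives a lower bound, since the angles are dependent and nearly dependent groups of $3,4,\ldots,r$ points carry further information.

### B. Contributions

We prove that the smaller of the two candidates is the answer, for all $2\le r<n$ and $L\geq2$. Let $N^*$ denote this number, defined in (3).

- If $N\gg N^*$, then $L$ can be estimated with vanishing relative error (Theorem 5).
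- The data are within total variation distance $CN/N^*$ of uniform points on the sphere, with $C$ an absolute constant (Theorem 4). Hence no method works if $N\ll N^*$.
- A closed form estimate, which needs neither $r$ nor a tuning parameter, attains the optimal exponent whenever $n\ge2r+1$ (Corollary 2).

The main step of the lower bound is a dimension free comparison of groups of at most $r$ points with pairs (Lemma 3). To our knowledge, neither the sample complexity of this problem nor a guarantee with $N=o(L)$ was known for $r\geq2$.

### C. Organization of the paper

Section II gives the definitions and Section III the estimates. Section IV proves the upper and lower bounds. Section V lists some exponents, and Section VI discusses the scope of the results. The remaining proofs are in the appendices.

## II. Overview and Essential Definitions

We observe unit vectors $\mathbf{x}_1,\ldots,\mathbf{x}_N\in\mathbb{R}^n$ from $L$ subspaces of dimension $r$. Throughout, $2\le r<n$ and $L,N\ge2$. Let $\theta_{ij}=\cos^{-1}(\mathbf{x}_i^T\mathbf{x}_j)$. The angle between two independent uniform points of $\mathbb{S}^{p-1}$ has density [7]

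$$h_p(\theta)=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p-1)/2)}(\sin\theta)^{p-2},\qquad\theta\in[0,\pi].$$

In the model of Section IV, within-cluster angles have density $h_r$ and between-cluster angles have density $h_n$.

**Definition 1.** For $v\in[0,1]$, let $q_v=(1-v)h_n+vh_r$. The *pooled angle density* is $q=q_{1/L}$.

**Definition 2.** The Bhattacharyya distance between the pooled and between-cluster angles is

$$D=-\log\int\sqrt{q\,h_n}.\tag{1}$$

Since $q\ge h_n/2$, we have $D\le\frac12\log2$. Hence

$$D\asymp 2(1-e^{-D})=\int(\sqrt q-\sqrt{h_n})^2.\tag{2}$$

**Definition 3.** The *critical sample size* is

$$N^*=\min\{N_{\rm ang},N_{\rm dep}\},\qquad N_{\rm ang}=D^{-1/2},\qquad N_{\rm dep}=(r+1)L^{r/(r+1)}.\tag{3}$$

The function $v\mapsto\int\sqrt{q_vh_n}$ is concave and is largest at $0$. Thus $N^*$ is nondecreasing in $L$.

**Other Notations:** We write

$$\lambda=\frac NL,\qquad \tau=\frac{r-1}{n-r},\qquad\kappa=\min\Big\{\frac{1+\tau}{2},\frac r{r+1}\Big\},\qquad\beta_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p+1)/2)}.$$

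The numbers $\beta_p$ decrease with $p$ and satisfy $\beta_p\asymp p^{-1/2}$. The uniform probability measure on $\mathbb{S}^{n-1}$ is $\sigma$. TV and KL denote total variation distance and Kullback–Leibler divergence. The letters $c,C$ denote positive absolute constants which may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. A subscript $r$ allows the constants to depend on $r$.

## III. Algorithm

We describe three estimates of $L$. The first two use $r$, and the third does not.

### A. Counting from all the angles

The first estimate fits the mixing weight as though the angles were independent. This is a composite likelihood [16].

> **Algorithm 1: Fitting the pooled density**
>
> **Input:** The angles $\theta_{ij}$, and $n$, $r$.
> 1. Find a maximizer $\hat v\in[0,1]$ of the concave function $\sum_{i<j}\log q_v(\theta_{ij})$.
>
> **Output:** $\hat L_{\rm ang}=1/\hat v$.

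### B. Counting from linear dependencies

A given set of $r+1$ points comes from a single subspace with probability $L^{-r}$. This leads to the second estimate.

> **Algorithm 2: Counting dependent sets**
>
> **Input:** The points, and $r$.
> 1. Find the number $T$ of linearly dependent sets of $r+1$ points.
>
> **Output:** $\hat L_{\rm dep}=\big(\binom N{r+1}/T\big)^{1/r}$.

### C. Counting without knowing the dimension

Weighting an angle by its cosine produces an exact power law:

$$\int|\cos\theta|\,\mathbf{1}\{\sin\theta\le s\}\,h_p(\theta)\,d\theta=\beta_ps^{p-1}.$$

We choose $s$ so small that the between-cluster angles hardly contribute. The exponent of the power law then gives $r$, and its coefficient gives $L$. Reading a dimension from small distances goes back to [17], and step 3 below is a weighted form of Hill's estimator [18].

> **Algorithm 3: Parameter free counting**
>
> **Input:** The angles $\theta_{ij}$, and $n$.
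> 1. Set $s=N^{-2/(n-1)}$ and keep the pairs $i<j$ with $\sin\theta_{ij}<s$.
> 2. Over these pairs, compute $A=\sum|\cos\theta_{ij}|$ and $B=\sum|\cos\theta_{ij}|\log(s/\sin\theta_{ij})$.
> 3. Let $\hat r$ be the integer nearest to $1+A/B$.
>
> **Output:** $\hat L_{\rm free}=\binom N2\beta_{\hat r}\,s^{\hat r-1}/A$.

Each algorithm returns $\infty$ if a denominator vanishes.

## IV. Theoretical Analysis

### A. The model and its basic properties

**Model 1.** The subspaces $\mathcal{U}_1,\ldots,\mathcal{U}_L$ are independent and uniform among the $r$-dimensional subspaces of $\mathbb{R}^n$. Independently of them, the labels $\ell_1,\ldots,\ell_N$ are independent and uniform in $\{1,\ldots,L\}$. Given all of these, the points $\mathbf{x}_i$ are independent and uniform on $\mathcal{U}_{\ell_i}\cap\mathbb{S}^{n-1}$.

This is the fully random model of [1], [4] with equal dimensions and random labels. A *cluster* is the set of points with a given label. We write $P_L$ for the law of the points, and $P_\infty=\sigma^{\otimes N}$.

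We first describe one cluster. Let $\mathbf{y}_1,\mathbf{y}_2,\ldots$ be uniform unit vectors drawn independently from one random subspace. For $1\le j<r$, let $e^{-Y_j}$ be the squared distance of $\mathbf{y}_{j+1}$ from the span of $\mathbf{y}_1,\ldots,\mathbf{y}_j$. Put $d=(n-r)/2$. Part a) below is a form of the classical Bartlett decomposition [19].

**Lemma 1.**

a) *Given $\mathbf{y}_1,\ldots,\mathbf{y}_j$, the variable $e^{-Y_j}$ has law ${\rm Beta}(\frac{r-j}2,\frac j2)$, and $\mathbf{y}_{j+1}$ has density $g_j=e^{dY_j}\,\mathbb{E}e^{-dY_j}$ with respect to $\sigma$. Hence the $Y_j$ are independent. For $k\le r$, the tuple $(\mathbf{y}_1,\ldots,\mathbf{y}_k)$ has the symmetric, rotation invariant density $f_k=g_1\cdots g_{k-1}$.*

b) *$Y_j$ is stochastically at most $\sum_{0\le i<j/2}2\xi_{ji}/(r-j+2i)$, where the $\xi_{ji}$ are independent standard exponential variables.*

c) *If $n<5r/4$ and $j\le r/2$, then $\int g_j^2\,d\sigma\le e^{\gamma j}$, where $\gamma=16(n-r)^2/r^2<1$.*

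**Remark 1.** By part a), a set containing at most $r$ points from each cluster has a joint density given the labels. If it has at most $n$ elements, it is almost surely linearly independent. In particular, a set of $r+1$ points is almost surely dependent exactly when it lies in one cluster.

**Lemma 2.** *If $\theta$ has density $h_p$, then $Z=(p-1)\log(1/\sin\theta)$ has density*

$$\beta_pe^{-z}\big/\sqrt{1-e^{-2z/(p-1)}},\qquad z>0,\tag{4}$$

*and the square root is the corresponding value of $|\cos\theta|$. For $p=r$ and $z\ge0$,*

$$\frac{c\,e^{-z}}{\sqrt{\min(r,1+z)}}\le\mathbb{P}(Z>z)\le e^{-z},\qquad e^{(Z-1)/\tau}\le f_2=\frac{h_r(\theta)}{h_n(\theta)}\le e^{Z/\tau}.\tag{5}$$

A given set of $k$ points shares a label with probability $L^{1-k}$. It therefore stands out from chance only if its likelihood ratio $f_k$ reaches about $L^{k-1}$.

**Definition 4.** For $2\le k\le r$, the *visibility* of a cluster of size $k$ is

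$$\pi_k=\mathbb{E}\min\{1,\ f_k(\mathbf{y}_1,\ldots,\mathbf{y}_k)/L^{k-1}\}.$$

The next lemma is the reason why groups of intermediate size do not affect $N^*$.

**Lemma 3.** *For $2\le k\le r$, we have $\pi_k\le C^k\pi_2$.*

**Lemma 4.**

a) *We have $D\ge c(n-r)^2/(nL)^2$. If $n<5r/4$, then $D\asymp(n-r)^2/(nL)^2$.*

b) *We have $D\le C(\pi_2/L+L^{-2})$. If $n\ge5r/4$, then $\pi_2/L\le CD$.*

c) *We have*

$$\frac{c\,L^{-\tau}}{\sqrt{\min(r,1+\tau\log L)}}\le\pi_2\le\frac1L+\int_{1/L}^1(tL)^{-\tau}dt.$$

Lemmas 1–4 are proved in Appendix A.

### B. Theoretical behaviour of the estimates

The angles in Model 1 are not pairwise independent. For example, if $\ell_2=\ell_3\ne\ell_1$, then $\theta_{12}$ and $\theta_{13}$ both depend on the distance of $\mathbf{x}_1$ from $\mathcal{U}_{\ell_2}$. The following lemma controls this effect.

**Lemma 5.** *For every bounded measurable $g$ on $[0,\pi]$, the average $\bar g=\binom N2^{-1}\sum_{i<j}g(\theta_{ij})$ has mean $\int gq$, and*

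$${\rm Var}(\bar g)\le C\Big(\frac1N+\frac1{rL}\Big)^2\int g^2q.$$

*Proof.* See Appendix B. ∎

From now on $0<\delta\le1$, and we say that an estimate $\hat L$ *fails* if $|\hat L/L-1|>\delta$.

**Theorem 1.** *The estimate $\hat L_{\rm ang}$ fails with probability at most*

$$\frac{C}{\delta^2D}\Big(\frac1N+\frac1{rL}\Big)^2.$$

*Proof.* The derivative at $v$ of the function maximized in Algorithm 1 is $\binom N2\bar g$, where $g=(h_r-h_n)/q_v$. Take $v=(1\pm\delta/2)/L$. Then $g$ is bounded and $q/2\le q_v\le3q/2$. With $I=\int(h_r-h_n)^2/q_v$, we have

$$\int gq=\Big(\frac1L-v\Big)I=\mp\frac{\delta I}{2L},\qquad\int g^2q\le2I.$$

Also, by (2),

$$\frac I{L^2}\ge\frac23\int\frac{(q-h_n)^2}q\ge cD.$$

By Lemma 5 and Chebyshev's inequality, the derivative has the sign of its mean at both values of $v$, except with the stated probability. Concavity then gives $|L\hat v-1|\le\delta/2$, so the estimate does not fail. ∎

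**Theorem 2.** *The estimate $\hat L_{\rm dep}$ fails with probability at most $C\delta^{-1}\sqrt{N_{\rm dep}/N}$.*

**Theorem 3.** *Let $\Lambda=\min\{r,\,1+\frac{2(r-1)}{n-1}\log N\}$. The estimate $\hat L_{\rm free}$ fails with probability at most*

$$C\delta^{-2}\Lambda^{5/2}\,L\,N^{-2(n-r)/(n-1)}.$$

Theorems 2 and 3 are proved in Appendix B.

### C. A matching lower bound

The next theorem concerns the law of the entire dataset, so it applies to every method.

**Theorem 4.** *${\rm TV}(P_L,P_\infty)\le CN/N^*$.*

*Proof.* Put $\epsilon=N/N^*$. We may assume that $\epsilon$ is below a small absolute constant.

*Case 1: $n\ge5r/4$.* We will hide the clusters, one at a time, among the points which are alone in their clusters.

Lemma 4a) gives $\lambda\le C\epsilon\leq1$. Each point shares its label with another point with probability at most $\lambda$. By Markov's inequality, at least $N/2$ points are alone, except with probability $2\lambda$. Some cluster has more than $r$ points with probability at most $\binom N{r+1}L^{-r}\le(e\epsilon)^{r+1}$.

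Condition on cluster sizes for which neither exception occurs. The data are then a random ordering of independent clusters. Successively replace each cluster of size $k\ge2$ by $k$ independent uniform points. The final law is $P_\infty$.

One replacement changes the law in total variation by at most the distance $t_k$ between $\sigma^{\otimes M}$ and the law of that cluster shuffled among the points which are alone. Here $M\ge N/2$ is the number of points involved. Indeed, the remaining points can be inserted afterwards in the same way under both laws. The shuffled law has density

$$F=\binom Mk^{-1}\sum_{|S|=k}f_k(\mathbf{x}_S).$$

Let $\bar f$ equal $f_k$ on the tuples for which every subtuple of size $j$, $2\le j\le k$, satisfies $f_j\le L^{j-1}$. Let it be zero elsewhere. By Lemma 3, its mass $p$ satisfies

$$1-p\le\sum_{j=2}^k\binom kj\pi_j\le C^k\pi_2.$$

Define $\bar F$ by using $\bar f$ in place of $f_k$ in $F$. We compute its variance under $\sigma^{\otimes M}$.

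Since $\bar f$ is rotation invariant, its one point marginals are constant. Hence $\bar f(\mathbf{x}_S)$ and $\bar f(\mathbf{x}_{S'})$ are uncorrelated if $|S\cap S'|\le1$. For $j\geq2$, the $j$ point marginal of $\bar f$ is at most $f_j\mathbf{1}\{f_j\le L^{j-1}\}$. So if $|S\cap S'|=j$, the covariance is at most

$$\int f_j^2\,\mathbf{1}\{f_j\le L^{j-1}\}\,d\sigma^{\otimes j}\le L^{j-1}\pi_j.$$

The fraction of pairs $(S,S')$ with overlap $j$ is at most $\binom kj(k/M)^j$. Using Lemma 3 again,

$${\rm Var}(\bar F)\le\sum_{j=2}^k\binom kj\Big(\frac{2k}N\Big)^jL^{j-1}\pi_j\le\Big(\frac{Ck}\lambda\Big)^k\frac{\pi_2}L.$$

Therefore

$$t_k\le1-p+\sqrt{{\rm Var}(\bar F)}\le C^k\pi_2+(Ck/\lambda)^{k/2}\sqrt{\pi_2/L}.$$

The expected number of clusters of size $k$ is at most $L(e\lambda/k)^k$. Summing over $k\ge2$ and averaging over the sizes gives

$${\rm TV}(P_L,P_\infty)\le C\epsilon+C\lambda^2L\pi_2+C\lambda\sqrt{L\pi_2}.$$

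By Lemma 4b), $\lambda^2L\pi_2\le CN^2D\le C\epsilon^2$. This completes the first case.

*Case 2: $n<5r/4$.* Now the clusters may be large, and we reveal the points one at a time instead. Lemma 4a) and (3) give

$$\lambda\sqrt\gamma\le C\epsilon,\qquad\lambda\le\epsilon(r+1)L^{-1/(r+1)}.\tag{6}$$

Under $P_L$, a point whose cluster already has $j<r$ members is drawn from $g_j$, where $g_0=1$. Define a law $\tilde P$ by using the following densities instead:

$$\tilde g_j=\begin{cases}g_j,&j\le r/2,\\ g_j\mathbf{1}\{g_j\le L\}+\rho_j,&r/2<j<r,\\ 1,&j\ge r.\end{cases}$$

In the middle range, $\rho_j=\int g_j\mathbf{1}\{g_j>L\}d\sigma$. Set $\rho_j=0$ in the first range and $\rho_j=1$ in the last. Let $\chi_j=\int(\tilde g_j-1)^2d\sigma$. These numbers do not depend on the earlier points.

Let $J_i$ be binomial with parameters $i-1$ and $1/L$. Coupling the two processes step by step gives

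$${\rm TV}(P_L,\tilde P)\le\sum_{i=1}^N\mathbb{E}\rho_{J_i}.\tag{7}$$

Under $\tilde P$, given the earlier points and their labels, $\mathbf{x}_i$ has density $L^{-1}\sum_aG_a$, where $G_a$ is the density $\tilde g_j$ belonging to cluster $a$. Given the earlier labels, the functions $G_a$ are independent. By rotation invariance, $G_a(\mathbf{x})$ has conditional mean one for every $\mathbf{x}$. The chain rule, the convexity of KL and the bound ${\rm KL}\le\chi^2$ now give

$${\rm KL}(\tilde P\,\|\,P_\infty)\le\sum_{i=1}^N\mathbb{E}\int\Big(\frac1L\sum_a(G_a-1)\Big)^2d\sigma=\frac1L\sum_{i=1}^N\mathbb{E}\chi_{J_i}.\tag{8}$$

For $j\le r/2$, Lemma 1c) gives $\chi_j\le e^{\gamma j}-1$. Also $\mathbb{E}e^{\gamma J_i}\le e^{2\lambda\gamma}$. By (6), these values of $j$ contribute at most

$$\lambda(e^{2\lambda\gamma}-1)\le C\lambda^2\gamma\le C\epsilon^2$$

to (8), and nothing to (7).

For $r/2<j<r$, put $t=(r-j)/(r+1)$. Since $2td/(r-j)<1/4$, Lemma 1b) gives

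$$\rho_j+\chi_j/L\le\mathbb{E}\min\{1,g_j/L\}\le L^{-t}\,\mathbb{E}e^{tdY_j}\le2^jL^{-(r-j)/(r+1)}.$$

For $r/2<j\le r$, (6) gives

$$\mathbb{P}(J_i\ge j)\le(e\lambda/j)^j\le(2e\epsilon)^jL^{-j/(r+1)}.$$

Since $\rho_j+\chi_j/L=1$ for $j\ge r$, the total contribution of all $j>r/2$ to (7) and (8) is at most

$$NL^{-r/(r+1)}\sum_{r/2<j\le r}(4e\epsilon)^j\le\epsilon\sum_{j\geq1}2j(4e\epsilon)^j\le C\epsilon^2.$$

Pinsker's inequality and the triangle inequality finish the proof. ∎

We can now answer the question of Section I-A.

**Theorem 5 (Sample complexity of counting).**

a) *For every $K\ge1$ there is an estimate, using only the data, $r$ and $K$, which fails with probability at most $C\delta^{-2}K^{-1/16}$ whenever $N\ge KN^*$.*

b) *If $N\le\epsilon N^*$, then for every $L'>L$ and every test between $P_L$ and $P_{L'}$, the two error probabilities sum to at least $1-C\epsilon$. In particular, for small $\epsilon$ the number of subspaces cannot be reliably estimated within any fixed factor, even if $r$ is known.*

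*Proof.* Part b) follows from Theorem 4 and the monotonicity of $N^*$ in $L$.

For part a), we may assume that $K$ is large. Output $\hat L_{\rm dep}$ if $T\ge K^{(r+1)/4}$, and $\hat L_{\rm ang}$ otherwise. Put $K'=N/N_{\rm dep}$.

If $K'\le K^{1/2}$, then $N\ge KN_{\rm ang}$ and $1/(rL)\le2K^{1/2}/N$. So $\hat L_{\rm ang}$ fails with probability at most $C/(\delta^2K)$ by Theorem 1. If $K'\ge K^{1/8}$, then $\hat L_{\rm dep}$ fails with probability at most $C/(\delta K^{1/16})$ by Theorem 2.

It remains to check the choice when only one of these bounds applies. By Remark 1, $\mathbb{E}T=\binom N{r+1}L^{-r}$. If $K'<K^{1/8}$, then $\mathbb{E}T\le(eK^{1/8})^{r+1}$, so $\hat L_{\rm dep}$ is chosen with probability at most $eK^{-1/8}$. If $K'>K^{1/2}$, then $\mathbb{E}T\ge K^{(r+1)/2}$. Choosing $\hat L_{\rm ang}$ then forces $\hat L_{\rm dep}/L=(\mathbb{E}T/T)^{1/r}>2$, which has probability at most $CK^{-1/4}$ by Theorem 2. ∎

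**Corollary 1 (Order of $N^*$).**

a) *For all $n>r$, we have $N^*\asymp_rL^\kappa$.*

b) *If $n\ge5r/4$, then $cL^\kappa/\sqrt{\log L}\le N^*\le CL^\kappa\log L$.*

c) *If $n<5r/4$, then $N^*\asymp\min\{Ln/(n-r),\ rL^{r/(r+1)}\}$.*

*Proof.* Part c) is Lemma 4a). Parts b) and c) of that lemma give

$$D\le CL^{-1-\min(\tau,1)}\log L.\tag{9}$$

For a), suppose first that $n\ge2r$. Then $\tau\le1-1/r$, and the integral in Lemma 4c) is at most $rL^{-\tau}$. Thus $D\asymp_rL^{-1-\tau}$, as required. If $n<2r$, then $\tau\ge1$ and $\kappa=r/(r+1)$, while (9) gives $N_{\rm ang}\ge c_rN_{\rm dep}$.

The lower bound in b) follows from (9). If $\kappa=(1+\tau)/2$, Lemma 4 gives $N_{\rm ang}\le CL^\kappa(\log L)^{1/4}$. If $\kappa=r/(r+1)$, we use $N_{\rm dep}\le2L^\kappa\log L$ when $r\le\log L$, and $N_{\rm ang}\le CL\le CeL^\kappa$ when $r>\log L$. ∎

**Remark 2.** The identity

$$2r(n-r)-(n-1)(r+1)=(r-1)(n-2r-1)$$

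shows that $\kappa=\frac{n-1}{2(n-r)}$ exactly when $n\ge2r+1$. If $r\to\infty$ and $r/n\to\alpha<1$, then $\kappa\to\min\{\frac1{2(1-\alpha)},1\}$.

**Corollary 2 (Parameter free counting).**

a) *If $n\ge2r+1$ and $N\ge L^\kappa$, then $\hat L_{\rm free}$ fails with probability at most*

$$C\delta^{-2}\min(r,1+\log N)^{5/2}\,L^\kappa/N.$$

b) *There is an estimate $\hat L$ using only the data such that $\hat L/L\to1$ in probability whenever $r$ is bounded and $N/N^*\to\infty$.*

*Proof.* In part a), $LN^{-2(n-r)/(n-1)}=(L^\kappa/N)^{1/\kappa}\le L^\kappa/N$, so Theorem 3 applies.

For part b), find the size $k$ of a smallest dependent set of points, if there is one. If $n/2+1\le k\le n$, run Algorithm 2 with $r=k-1$. Otherwise run Algorithm 3. By Remark 1, this rule almost surely runs Algorithm 3 when $n\ge2r+1$. When $n\le2r$, it runs Algorithm 2 with the correct $r$ whenever $T\ge1$. Now use part a), Theorem 2 and Corollary 1a). ∎

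### D. A Note on Complexity

Algorithm 3 takes $O(N^2n)$ operations, which is the cost of computing the angles. Algorithm 1 takes a further $O(N^2)$ operations for each bisection step. Algorithm 2 makes $\binom N{r+1}$ rank tests, so it is polynomial for fixed $r$. The rule in Corollary 2b) is polynomial for fixed $n$.

## V. Numerical Values

Table I evaluates the two exponents from their formulas, with $\kappa$ in boldface. The first two rows use the dimensions of the synthetic examples in [1]. For instance, ten-dimensional subspaces of $\mathbb{R}^{100}$ can be counted from order $L^{0.55}$ points, and no smaller order suffices. We have not run simulations.

**Table I. Exponents of the critical sample size**

| $n$ | $r$ | Angles: $\frac{n-1}{2(n-r)}$ | Dependencies: $\frac r{r+1}$ |
|---|---|---|---|
| 100 | 7 | **0.532** | 0.875 |
| 100 | 10 | **0.550** | 0.909 |
| 100 | 40 | **0.825** | 0.976 |
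| 21 | 10 | **0.909** | **0.909** |
| 8 | 4 | 0.875 | **0.800** |
| 3 | 2 | 1.000 | **0.667** |

## VI. Utility of the Results

For fixed $r$ and $L^\kappa\ll N\ll L$, almost every subspace is absent from the data and almost every point is alone in its cluster. Even the true clustering then has $o(L)$ groups. The estimates above nevertheless recover $L$ with vanishing relative error.

The choice of distance matters. The Kolmogorov distance between $q$ and $h_n$ is at most $1/L$, so the distance which is sharp for one subspace [8] does not reveal the sublinear threshold. Replacing $q$ and $h_n$ by Gaussians with the same means and variances also hides it, since their Bhattacharyya distance is $O(L^{-2})$ in fixed dimensions. The gain comes from angles near $0$ and $\pi$. For bounded $L$, Corollary 1c) agrees with the order $n/(n-r)$ found in [8].

The upper bounds assume noiseless data, equal dimensions and equal sampling probabilities. Algorithm 2 in particular relies on exact dependencies. The lower bound continues to hold under independent noise, by data processing. We have not optimized the dependence on $\delta$ and $K$. We also have not determined the exact cost of not knowing $r$ when $r$ grows. Corollaries 1 and 2 show that it is at most polylogarithmic in $L$ if $n\ge2r+1$.

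## VII. Conclusions

We have determined, up to absolute constants, the number of points needed to count the subspaces in the fully random model to a fixed relative accuracy. It is the smaller of the inverse square root of a Bhattacharyya distance between angle distributions and the waiting time for a linear dependency. In fixed dimensions it is sublinear in the number of subspaces, and the two terms exchange roles at $n=2r+1$. Extending the result to unequal dimensions and noisy data remains open.

## Appendix A. Proofs of results in Section IV-A

*Proof of Lemma 1.* a) Let $V$ be the span of $\mathbf{y}_1,\ldots,\mathbf{y}_j$. Given these points, the random subspace is the sum of $V$ and a uniform $(r-j)$-dimensional subspace of $V^\perp$. So the conditional law of $\mathbf{y}_{j+1}$, like $\sigma$, is invariant under separate orthogonal maps of $V$ and $V^\perp$.

Each of these two laws is therefore determined by the law of the squared distance from $V$. That law is ${\rm Beta}(\frac{r-j}2,\frac j2)$ in the first case and ${\rm Beta}(\frac{n-j}2,\frac j2)$ in the second. The ratio of these densities is $g_j$. The product $f_k$ is a constant times a power of the Gram determinant, so it is symmetric and rotation invariant.

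b) The law ${\rm Beta}(a,b)$ decreases stochastically in $b$. For $m=\lceil j/2\rceil$, the law ${\rm Beta}(a,m)$ is that of a product of independent ${\rm Beta}(a+i,1)$ variables, $0\le i<m$. The negative logarithm of the $i$th factor is exponential with rate $a+i$. Take $a=(r-j)/2$.

c) Let $a=(r-j)/2\ge r/4$ and $\Phi(u)=\log\mathbb{E}e^{uY_j}$. Up to a constant, $\Phi(u)=\log\Gamma(a-u)-\log\Gamma(a+j/2-u)$. We have $(\log\Gamma)''(x)=\sum_{i\ge0}(x+i)^{-2}$. Hence, for $|u|\le d<r/8$,

$$\Phi''(u)\le j/(a-u)^2\le64j/r^2.$$

Since $\Phi(0)=0$, we get $\int g_j^2d\sigma=e^{\Phi(d)+\Phi(-d)}\le e^{64jd^2/r^2}=e^{\gamma j}$. ∎

*Proof of Lemma 2.* A change of variables gives (4). For $p=r$, this density is comparable to $e^{-z}/\sqrt{\min(r,z)}$. Integrating over $[z,z+1]$ gives the lower tail bound. Since $Z=(r-1)Y_1/2$, Lemma 1b) gives the upper tail bound, and hence $\mathbb{E}Z\le1$. Finally, $f_2=e^{Z/\tau}\mathbb{E}e^{-Z/\tau}$, and $e^{-1/\tau}\le\mathbb{E}e^{-Z/\tau}\le1$ by Jensen's inequality. ∎

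*Proof of Lemma 3.* Let $3\le k\le r$ and $Z_k=\frac{r-1}{2(k-1)}\sum_{j<k}Y_j$. By Lemma 1, $f_k\le e^{(k-1)Z_k/\tau}$, and $Z_k$ is stochastically at most

$$\sum_{j=1}^{k-1}\sum_{0\le i<j/2}w_{ji}\xi_{ji},\qquad w_{ji}=\frac{r-1}{(k-1)(r-j+2i)}.$$

The weights sum to at most $4k$. Indeed, if $k\le r/2$, there are at most $k(k-1)/2$ weights, each at most $2/(k-1)$. If $k>r/2$, each value $u\in\{1,\ldots,r-1\}$ is taken by $r-j+2i$ at most $u$ times. The sum is then at most $(r-1)^2/(k-1)\le4k$.

Suppose $k\le r-1$. Then $r\ge4$ and $(k-1)(r-k+1)\ge2(r-2)$, so every weight is at most $3/4$. Markov's inequality gives

$$\mathbb{P}(Z_k>z)\le e^{-7z/6}\prod_{j,i}(1-7w_{ji}/6)^{-1}\le C^ke^{-7z/6}.$$

Suppose $k=r$. Then exactly one weight equals $1$, and the others are at most $1/2$. Conditioning on the variables with the smaller weights gives

$$\mathbb{P}(Z_r>z)\le e^{-z}\prod_{w_{ji}<1}(1-w_{ji})^{-1}\le C^re^{-z}.$$

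In both cases, (5) yields

$$\mathbb{P}(Z_k>z)\le C^k\,\mathbb{P}(Z-1>z)$$

for $z\ge0$. This also holds for $z<0$, since $\mathbb{P}(Z>1)\ge c$.

Let $\varphi(z)=\min\{1,e^{z/\tau}/L\}$, which is nondecreasing and vanishes at $-\infty$. Integrating the last inequality against $d\varphi$ and using (5) again,

$$\pi_k\le\mathbb{E}\varphi(Z_k)\le C^k\,\mathbb{E}\varphi(Z-1)\le C^k\pi_2.\qquad\blacksquare$$

*Proof of Lemma 4.* a) For $g=\cos^2\theta$, we have $\int gh_p=1/p$ and $\int g^2h_p\le3/p^2$. By the Cauchy–Schwarz inequality and (2),

$$\frac1{L^2}\Big(\frac1r-\frac1n\Big)^2\le2\int g^2(q+h_n)\cdot\int(\sqrt q-\sqrt{h_n})^2\le\frac{CD}{r^2}.$$

If $n<5r/4$, then (2) and Lemma 1c) give $D\le C\int(q-h_n)^2/h_n\le C(e^\gamma-1)/L^2$. This is the reverse bound.

b) Let $\psi(u)=\min(u^2,|u|)$. For $u\ge-1$, we have $(\sqrt{1+u}-1)^2\asymp\psi(u)$. Thus

$$D\asymp\int\psi\Big(\frac{f_2-1}L\Big)h_n,\qquad\frac{\pi_2}L=\int\psi\Big(\frac{f_2}L\Big)h_n.$$

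The inequality $\psi(u+u')\le2\psi(u)+2\psi(u')$ gives $D\le C(\pi_2/L+L^{-2})$ and $\pi_2/L\le C(D+L^{-2})$. If $n\ge5r/4$, then $L^{-2}\le CD$ by part a).

c) By (5), $\pi_2\ge\mathbb{P}(Z>1+\tau\log L)$, which gives the lower bound. For the upper bound, write $\pi_2=\int_0^1\mathbb{P}(f_2>tL)\,dt$ and use $\mathbb{P}(f_2>tL)\le\min\{1,(tL)^{-\tau}\}$. ∎

## Appendix B. Proofs of results in Section IV-B

*Proof of Lemma 5.* We first bound the effect of averaging over a random subspace $\mathcal{U}$. Let $\phi\in L^2(\sigma)$ have mean zero, and let $\phi[\mathcal{U}]$ be its average over the unit sphere of $\mathcal{U}$. We claim that

$$\mathbb{E}\,\phi[\mathcal{U}]^2\le\frac2r\|\phi\|^2.\tag{10}$$

Let $\mathbf{u}_1,\ldots,\mathbf{u}_r$ be a uniform orthonormal basis of $\mathcal{U}$. Expand $\phi=\sum_{m\ge1}\phi_m$ in spherical harmonics. The Funk–Hecke formula [20] gives

$$\mathbb{E}\,\phi(\mathbf{u}_1)\phi(\mathbf{u}_2)=\sum_{l\ge1}(-1)^l\|\phi_{2l}\|^2\prod_{i=1}^l\frac{2i-1}{n+2i-3}\le\frac{\|\phi\|^2}{n-1}.$$

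Now $\phi[\mathcal{U}]$ is the conditional mean of $r^{-1}\sum_i\phi(\mathbf{u}_i)$ given $\mathcal{U}$. Jensen's inequality and $n-1\ge r$ prove (10).

Each $\theta_{ij}$ has density $q$. This gives the mean of $\bar g$ and bounds the diagonal terms of its variance. For the covariances, put $g_0=g-\int gh_n$ and $v_0=\int g_0^2h_n\le2\int g^2q$.

Given the labels, $g_0(\theta_{ij})$ has mean $\mathbf{1}\{\ell_i=\ell_j\}\int g_0h_r$. These indicators are pairwise independent. So only the conditional covariances given the labels contribute.

Consider two distinct pairs, with the labels fixed. Suppose one pair lies within a cluster. It has an endpoint outside the other pair. Given the subspaces and all points except that endpoint, its angle has density $h_r$. So the two angles are independent.

Suppose next that both pairs are between clusters, but do not join the same two clusters. Then one endpoint has a label different from those of all the other points involved. That endpoint is uniform and independent of the others, so the angles are again independent.

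Two cases remain, in which the pairs join the same two clusters.

- The pairs are $\{1,2\}$ and $\{1,3\}$, with $\ell_2=\ell_3\ne\ell_1$. This has probability at most $1/L$. The covariance is the second moment of $\mathbb{E}[g_0(\theta_{12})\mid\mathbf{x}_1,\mathcal{U}_{\ell_2}]$, which is at most $2v_0/r$ by (10).
- The pairs are disjoint, and one of them is $\{1,2\}$. They join the same two clusters with probability at most $2/L^2$. The covariance is the second moment of $\mathbb{E}[g_0(\theta_{12})\mid\mathcal{U}_{\ell_1},\mathcal{U}_{\ell_2}]$. Applying (10) in each variable bounds it by $4v_0/r^2$.

Each pair shares an endpoint with fewer than $2N$ others. Hence

$${\rm Var}(\bar g)\le\binom N2^{-1}\Big(\int g^2q+\frac{4Nv_0}{rL}\Big)+\frac{8v_0}{r^2L^2},$$

which proves the lemma. ∎

*Proof of Theorem 2.* Put $k=r+1$ and $K=N/N_{\rm dep}$. We may assume $K\ge4$. If the cluster sizes are $N_a$, then Remark 1 gives $T=\sum_a\binom{N_a}k$, with mean $\mu=\binom NkL^{-r}$. Let $R=(T/\mu)^{1/k}$, so that $\hat L_{\rm dep}/L=R^{-k/r}$. The estimate does not fail if $|R-1|\le\delta/4$. By Markov's inequality, it is enough to show

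$$\mathbb{E}|R-1|\le2/\sqrt K.\tag{11}$$

Note that $k/\lambda=L^{1/k}/K$.

Suppose $L^{1/k}\ge\sqrt K$. For two sets of size $k$ with overlap $j\ge1$, the probability that each lies in a single cluster is $L^{-2r+j-1}$. The two events are independent if the overlap is at most one. Thus

$${\rm Var}(T/\mu)\le\sum_{j=2}^k\binom kj\Big(\frac kN\Big)^jL^{j-1}\le\frac{(1+k/\lambda)^k}L=\Big(L^{-1/k}+\frac1K\Big)^k\le\frac4K.$$

Since $|R-1|\le|R^k-1|$, this gives (11).

Suppose $L^{1/k}<\sqrt K$, so that $k/\lambda<1/\sqrt K$. By convexity,

$$k!\,T\ge\sum_a\max(N_a-k,0)^k\ge L(\lambda-k)^k.$$

Also $k!\,\mu\le L\lambda^k$. So $R\ge1-k/\lambda$ always, while $\mathbb{E}R\le1$ by Jensen's inequality. Hence $\mathbb{E}|R-1|\le2k/\lambda$, which gives (11). ∎

*Proof of Theorem 3.* Put

$$z_0=(r-1)\log\frac1s,\qquad m=\frac{N^{2(n-r)/(n-1)}}L,\qquad\mu=\binom N2\frac{\beta_rs^{r-1}}L\ge\frac{\beta_rm}4.$$

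Then $\Lambda=\min(r,1+z_0)$. Split each of $A$ and $(r-1)B$ into its within-cluster and between-cluster parts.

By (4) with $p=n$, each between-cluster part has mean at most $\binom N2\beta_ns^{n-1}\le\beta_r\le4\mu/m$. Both parts are nonnegative.

By (4) with $p=r$, each within-cluster part has mean $\mu$. Its summands are uncorrelated, because the label indicators are pairwise independent and so are the within-cluster angles given the labels. Its variance is therefore at most

$$\mu\int_0^\infty(1+t^2)e^{-t}\min\Big\{1,\sqrt{\frac{2(z_0+t)}{r-1}}\Big\}dt\le C\mu\sqrt{\Lambda/r}\le C\mu^2\sqrt\Lambda/m.$$

Let $\eta=c_0\delta/\Lambda$, with $c_0$ a small absolute constant. By the inequalities of Markov and Chebyshev, both $A/\mu$ and $(r-1)B/\mu$ lie in $[1-\eta,1+\eta]$, except with probability $C\sqrt\Lambda/(\eta^2m)$. This is the stated bound.

On that event, $|A/B-(r-1)|\le3\eta(r-1)$. Since $r$ is an integer, rounding gives $|\hat r-r|\le6\eta(r-1)$. If $\Lambda=r$, this forces $\hat r=r$. Otherwise $z_0\le\Lambda$, and

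$$|\log s^{\hat r-r}|\le6\eta z_0\le6c_0\delta.$$

Moreover, $|\frac{d}{dp}\log\beta_p|\le1/p$, so $|\log(\beta_{\hat r}/\beta_r)|\le C\eta$. In both cases,

$$\frac{\hat L_{\rm free}}L=\frac{\beta_{\hat r}}{\beta_r}\,s^{\hat r-r}\,\frac\mu A$$

is within $\delta$ of $1$, provided $c_0$ is small enough. ∎
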